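# Algebraic multigrid preconditioning of the Hessian at nearly optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multilevel preconditioner of Barker and Drăgănescu for the reduced Hessian of an elliptic optimal control problem with regularization parameter $\beta$. Their bound on the spectral distance to the inverse Hessian assumes an approximation property of the coarse spaces, and gives second order in the coarse mesh size $H$ for geometric multigrid. We construct an aggregation hierarchy on which the same preconditioner attains $O(H^{4-\epsilon}/\beta)$ with probability arbitrarily close to one, provided the coarsest mesh size is below a small multiple of $\beta^{1/(4-\epsilon)}$. We assume linear elements on quasi-uniform meshes in dimension $d=2$ or $3$, Dirichlet conditions and exact solves. The coefficient may be any measurable function between two positive bounds, on which our constants depend. The hierarchy is generated by the states and adjoint states of $O(\epsilon^{-d})$ random sources. For fixed $\epsilon$, its coarse stiffness matrices have $O(H^{-d})$ nonzero entries. For distributed control with full observation, no proper coarse space of dimension $O(H^{-d})$ gives an order above four.

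**Keywords:** algebraic multigrid, PDE-constrained optimization, rough coefficients, adaptive aggregation

## 1 Introduction

Our aim is to determine how accurately an algebraic multigrid (AMG) hierarchy of bounded complexity can precondition the reduced Hessian of an elliptic control problem. Every product with this Hessian costs two PDE solves, so the preconditioner should come close to its inverse without solving any PDE on the finest level.

The preconditioner we consider is due to Drăgănescu and Dupont [2], who built on the two-level methods of [3, 4]. Barker and Drăgănescu [1] transferred it to AMG. Their main theorem bounds the spectral distance to the inverse Hessian in terms of the differences $a_j$ between consecutive solution operators, all of which must be small compared with $\beta$. Geometric multigrid with full elliptic regularity then gives second order. For AMG the decay of $a_j$ is a hypothesis, and they point out that standard coarsening need not satisfy it.

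Other methods have different costs or aims. Multiplicative two-level preconditioners [4] apply the fine-level operator. A Nyström preconditioner [5] of rank $M$ requires $M$ Hessian products and a dense basis. Schur complement preconditioners such as [6] are robust in $\beta$ for distributed control, but their condition number bounds do not tend to one. Coarse spaces with small $a_j$ for rough coefficients are constructed in [7, 8, 9], with supports that grow as the accuracy increases. Better approximation of the solution operator cannot, however, take an estimate linear in $a_0$ beyond second order (Proposition 2).

We remove the approximation hypothesis and almost double the order, without changing the preconditioner. The Hessian involves two solution operators in succession. A coarse space that approximates states to first order and *adjoint states to third order* therefore approximates the Hessian to fourth order. We show that a fixed number of test vectors, cut into aggregates, produces such spaces on all levels at once, up to a loss of $\epsilon$ in the exponents. The result is Theorem 2, which allows rough coefficients, any discrete control space and partial observation. We also prove a multilevel estimate for arbitrary hierarchies that contains the theorem of [1].

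Several ingredients are borrowed. Cutting global test vectors into aggregates is the idea of adaptive smoothed aggregation [10] and of local coherence [11]. Local approximation of harmonic functions through the Caccioppoli inequality goes back to [12, 13]; see [14, 15] for recent work. Our use of a fixed dimension for each power of the oversampling ratio is inspired by [16]. The probabilistic step is a variant of the range finder analysis of [17], which was applied to local multiscale spaces in [18]. Local approximations are joined as in [19]. The lower bound of [20] concerns constructions that see the coefficient only locally, and does not apply to our test vectors.

Section 2 states the problem, and Section 3 defines the preconditioner and the hierarchy. The proofs are in Section 4. Section 5 discusses complexity, and Section 6 concludes.

## 2 The optimization problem

Let $\Omega\subset(0,1)^d$, $d\in\{2,3\}$, be a polygonal or polyhedral domain. We consider

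$$\min_{y,u}\ \frac12\int_\Omega\chi\,(y-y_d)^2+\frac\beta2\|u\|^2\quad\text{subject to}\quad-\nabla\cdot(\kappa\nabla y)=u,\quad y|_{\partial\Omega}=0 .$$

Here $\beta>0$, and $\kappa,\chi$ are measurable with $0<\kappa_0\le\kappa\le\kappa_1$ and $0\le\chi\le1$. The problem of [1] has $\chi\equiv1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_B$ for the norm of $L^2(B)$. Functions are extended by zero outside $\Omega$. We set $a(y,v)=\int\kappa\nabla y\cdot\nabla v$ and $\|v\|_a^2=a(v,v)$.

The state space $Y_0\subset H_0^1(\Omega)$ consists of the continuous piecewise linear functions on a shape-regular, quasi-uniform simplicial mesh with maximal diameter $h$. Nodal interpolation is denoted by $I_h$. The control space $U_0$ is any finite-dimensional subspace of $L^2(\Omega)$.

Given subspaces $Y_j\subset Y_0$ and $U_j\subset U_0$, define the self-adjoint operator $\mathcal R_j$ on $L^2(\Omega)$ by

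$$\mathcal R_jf\in Y_j,\qquad a(\mathcal R_jf,v)=(f,v)\quad\forall v\in Y_j .$$

The control-to-observation map and the reduced Hessian on $U_j$ are

$$\mathcal K_j=\chi^{1/2}\mathcal R_j|_{U_j},\qquad \mathcal G_j=\mathcal K_j^*\mathcal K_j+\beta I .$$

The discrete optimal control solves a linear system with the operator $\mathcal G_0$.

## 3 Preconditioning the Hessian

### 3.1 Two-level and multilevel preconditioners

Let $Y_0\supset\dots\supset Y_{\ell-1}$ and $U_0\supset\dots\supset U_{\ell-1}$, with $\ell\ge2$. Let $\Pi_j:U_j\to U_{j+1}$ be the orthogonal projection. We omit embeddings from the notation. The two-level approximation of $\mathcal G_j$ is

$$\mathcal V_j=\mathcal G_{j+1}\Pi_j+\beta(I-\Pi_j).$$

The multilevel preconditioner $\mathcal W_0$ of [1, 2] is defined by $\mathcal W_{\ell-1}=\mathcal G_{\ell-1}^{-1}$ and

$$\mathcal X_j=\mathcal W_{j+1}\Pi_j+\beta^{-1}(I-\Pi_j),\qquad \mathcal W_j=2\mathcal X_j-\mathcal X_j\mathcal G_j\mathcal X_j\quad(1\le j\le\ell-2),\qquad\mathcal W_0=\mathcal X_0 .$$

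### 3.2 Coarse spaces from states and adjoint states

Choose $h_1=2^{-m}\ge h$ with an integer $m\ge0$, and put $h_j=2^{j-1}h_1$ for $1\le j\le m+1$. Let $\mathcal D$ be the set of half-open dyadic cubes $Q\subset[0,1)^d$ with side $s_Q\ge h_1$. Define

$$\Gamma\xi=\sum_{Q\in\mathcal D}s_Q^2\,\xi_Q\,1_{Q\cap\Omega},\qquad\xi\in\mathbb R^{\mathcal D}.$$

Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_n\in\mathbb R^{\mathcal D}$, and compute the states and adjoint states

$$y_i=\mathcal R_0\Gamma\xi_i,\qquad p_i=\mathcal R_0(\chi y_i).$$

Let $S$ be the span of these $2n$ test vectors. The nodes in a cube $Q$ form an aggregate, with local space

$$Y_Q=\operatorname{span}\{I_h(1_Q\,x^\alpha v):\ v\in S,\ \alpha\in\{0,1\}^d\}.$$

With $\Pi_U$ the orthogonal projection onto $U_0$, we set

$$Y_j=\bigoplus_{s_Q=h_j}Y_Q,\qquad U_j=\Pi_UY_j,\qquad1\le j\le m+1. \tag{1}$$

These spaces are nested, do not depend on $\beta$, and have dimension at most $2^{d+1}n\,h_j^{-d}$. If $Y_0\subset U_0$, then $U_j=Y_j$ for $j\ge1$.

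## 4 Analysis

For positive definite operators, the spectral distance of [2] is

$$d_\sigma(\mathcal X,\mathcal Y)=\sup_{u\neq0}|\ln(\mathcal Xu,u)-\ln(\mathcal Yu,u)| .$$

It is unchanged when both operators are inverted. Put $a_j=\|\mathcal K_j-\mathcal K_{j+1}\Pi_j\|$, and let $C_{\mathcal K}$ bound all the norms $\|\mathcal K_j\|$. The main theorem of [1] states that if

$$4C_{\mathcal K}a_j/\beta\le\mathfrak K\,\mathfrak f^{\ell-1-j}\ \text{ for all }j,\qquad0<\mathfrak f\le1,\qquad\mathfrak K\le\min(0.1,\mathfrak f/8), \tag{2}$$

then $d_\sigma(\mathcal W_0,\mathcal G_0^{-1})\le(\frac14+\mathfrak K)\mathfrak f^{\ell-1}$. Our main result is Theorem 2.

### 4.1 From two levels to many

In this subsection the hierarchy is arbitrary. Define $\theta_j$ by $d_\sigma(\mathcal G_j,\mathcal V_j)=\ln(1+\theta_j)$.

**Lemma 1.** *We have*

$$\beta\theta_j\le\|\mathcal G_j-\mathcal V_j\|\le2C_{\mathcal K}a_j,\qquad\frac{\theta_j^2}{1+\theta_j}\le\frac{a_j^2}{\beta}.$$

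*Proof.* Both operators are at least $\beta I$, which gives the first inequality. The second follows from

$$((\mathcal G_j-\mathcal V_j)u,u)=\|\mathcal K_ju\|^2-\|\mathcal K_{j+1}\Pi_ju\|^2. \tag{3}$$

For the third, put $\alpha=a_j/\sqrt\beta$ and $y=\sqrt\beta\|u\|$. If one of the two quadratic forms equals $x^2+y^2$ with $x\ge0$, the other is at most $(x+\alpha y)^2+y^2$. The matrix of this last form has determinant $1$ and trace $2+\alpha^2$. Its largest eigenvalue $\lambda\ge1+\theta_j$ therefore satisfies $(\lambda-1)^2/\lambda=\alpha^2$. ∎

Two-level estimates with the scaling $\beta^{-1/2}$ already occur in [3, 4].

**Theorem 1.** *If $\theta_j<1$ for $1\le j\le\ell-2$, then $\mathcal W_0$ is positive definite. Moreover:*

*(a) If $\theta_j\le\theta<1$ for all $j$, then $d_\sigma(\mathcal W_0,\mathcal G_0^{-1})\le-\ln(1-\theta)$.*

*(b) If $\theta_j\le\theta\,\mathfrak f^{\ell-2-j}$ for all $j$, with $0<\mathfrak f\le1$ and $\theta\le\mathfrak f/4$, then $d_\sigma(\mathcal W_0,\mathcal G_0^{-1})\le\frac73\theta\,\mathfrak f^{\ell-2}$.*

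*Proof.* Set $x_{\ell-1}=0$ and, for $1\le j\le\ell-2$,

$$x_j=\max\Big\{\theta_j,\ \frac{\theta_j+x_{j+1}^2}{1+\theta_j}\Big\}<1 .$$

We claim that $(1-x_j^2)\mathcal G_j^{-1}\le\mathcal W_j\le\mathcal G_j^{-1}$ for $j\ge1$. This is clear for $j=\ell-1$. If it holds for $j+1$, then $(1-x_{j+1}^2)\mathcal V_j^{-1}\le\mathcal X_j\le\mathcal V_j^{-1}$, and hence

$$\frac{1-x_{j+1}^2}{1+\theta_j}\,\mathcal G_j^{-1}\le\mathcal X_j\le(1+\theta_j)\,\mathcal G_j^{-1}. \tag{4}$$

For $j\ge1$ the operator $E=I-\mathcal G_j^{1/2}\mathcal X_j\mathcal G_j^{1/2}$ thus has norm at most $x_j$. The claim follows from $I-\mathcal G_j^{1/2}\mathcal W_j\mathcal G_j^{1/2}=E^2$. For $j=0$, (4) gives positivity and

$$d_\sigma(\mathcal W_0,\mathcal G_0^{-1})\le\ln(1+\theta_0)-\ln(1-x_1^2).$$

In case (a), induction gives $x_j\le\theta$, which proves the bound.

In case (b) we may assume $\ell\ge3$. Put $k=\ell-2-j$. We show that $x_j\le2\theta\mathfrak f^k$. This holds for $k=0$, and for $k\ge1$,

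$$x_j\le\theta_j+x_{j+1}^2\le\theta\mathfrak f^k+4\theta^2\mathfrak f^{2k-2}\le2\theta\mathfrak f^k .$$

Consequently $x_1^2\le4\theta^2\mathfrak f^{2\ell-6}\le\theta\mathfrak f^{\ell-2}\le\frac14$, and $-\ln(1-x_1^2)\le\frac43\theta\mathfrak f^{\ell-2}$. ∎

Under (2), Lemma 1 and part (b) with $\theta=\mathfrak K\mathfrak f/2$ give the bound $\frac76\mathfrak K\mathfrak f^{\ell-1}$. Theorem 1 therefore contains the theorem of [1].

Lemma 1 also shows that $\mathcal W_0$ is positive definite whenever $a_j^2<\beta/2$ for all $j\ge1$. This threshold and part (a) are sharp among general operators $\mathcal K_j$. Indeed, take $\ell=3$, all spaces equal to $\mathbb R$, $\mathcal K_1=\sqrt{\beta(1+\theta)}$ and $\mathcal K_0=\mathcal K_2=\sqrt{\beta/(1+\theta)}$. Then $\theta_0=\theta_1=\theta$, $a_0^2=a_1^2=\beta\theta^2/(1+\theta)$ and $\mathcal W_0\mathcal G_0=1-\theta$.

To exceed second order we must estimate $\mathcal G_j-\mathcal V_j$ without passing through $a_j$.

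### 4.2 Local estimates

From now on, $C$ depends only on $d,\kappa_0,\kappa_1$ and the mesh regularity, and subscripts indicate further dependence. Fix $H=h_j$ with $j\ge1$, and a point $z$ of the grid $\mathcal Z_H=H\mathbb Z^d\cap[0,1]^d$. Let $B_r$ be the open cube with center $z$ and half-side $r$, and put

$$\|v\|_{1,r}^2=\|v\|_{B_r}^2+r^2\|\nabla v\|_{B_r}^2 .$$

For a linear functional $\mu$ on $Y_0$, let $\|\mu\|_*=\sup\{|\mu(v)|:\|v\|_{1,2H}\le1\}$.

Let $Y(r)$ consist of the functions in $Y_0$ supported in $\overline{B_r}$. Let $\mathcal H_r\subset L^2(B_r)$ consist of the restrictions to $B_r$ of the functions in $Y_0$ that are $a$-orthogonal to $Y(r)$.

For an element $T$, a point $x_T\in T$, a Lipschitz function $\psi$ and $v\in Y_0$,

$$\|I_h(\psi v)\|_T\le C\max_T|\psi|\,\|v\|_T,\qquad\|\nabla I_h(\psi v)-\psi(x_T)\nabla v\|_T\le C\operatorname{Lip}_T(\psi)\,\|v\|_T. \tag{5}$$

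The first bound follows from the equivalence of the $L^2(T)$ norm and the scaled nodal norm. The second follows by applying the first to $\psi-\psi(x_T)$ and using the inverse inequality.

**Lemma 2.** *For Lipschitz $\omega\ge0$ and $v\in Y_0$,*

$$\|\omega\nabla v\|^2\le C\Big(|a(v,I_h(\omega^2v))|+\sum_T\operatorname{Lip}_T(\omega)^2\|v\|_T^2\Big). \tag{6}$$

*In particular, if $\delta\ge2h$ and $v\in\mathcal H_{\rho+\delta}$, then*

$$\|\nabla v\|_{B_\rho}\le C\delta^{-1}\|v\|_{B_{\rho+\delta}}. \tag{7}$$

*Proof.* Let $\omega_T=\omega(x_T)=\max_T\omega$. By (5),

$$a(v,I_h(\omega^2v))\ge\sum_T\Big(\kappa_0\omega_T^2\|\nabla v\|_T^2-C\omega_T\operatorname{Lip}_T(\omega)\|\nabla v\|_T\|v\|_T\Big),$$

and Young's inequality gives (6). For (7), take $\omega=1$ on $B_\rho$ and $\omega=0$ outside $B_{\rho+\delta/2}$, with Lipschitz constant $2/\delta$. Every element meeting $B_{\rho+\delta/2}$ lies in $B_{\rho+\delta}$, so $I_h(\omega^2v)\in Y(\rho+\delta)$. ∎

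Singular values $\sigma_i$ are listed in decreasing order and continued by zeros.

**Lemma 3.** *For each integer $q\ge1$ there is $k_q\le Cq^d$ such that, whenever $2qh\le\rho\le r$, the restriction map $\mathcal H_r\to\mathcal H_\rho$ satisfies $\sigma_{k_q}\le e\,(\rho/r)^q$.*

*Proof.* Put $\rho_l=(1+1/q)^l\rho$, and consider the restriction $\mathcal H_{\rho_{l+1}}\to\mathcal H_{\rho_l}$. Divide $B_{\rho_l}$ into $t^d$ equal cubes and approximate $v$ by its averages on them. The Poincaré inequality and (7) give $\sigma_{t^d+1}\le Cq/t$. Since $\sigma_1\le1$, we obtain $\sigma_i\le C_0q\,i^{-1/d}$ for all $i$. For $k=k_q=\lceil e(eC_0q)^d\rceil$, it follows that

$$(\sigma_1\cdots\sigma_k)^{1/k}\le C_0q\,(e/k)^{1/d}\le e^{-1}.$$

Horn's inequality [21, Theorem 3.3.4] states that $\prod_{i\le k}\sigma_i(AB)\le\prod_{i\le k}\sigma_i(A)\sigma_i(B)$. A composition of $J$ of these restrictions therefore has $\sigma_k\le e^{-J}$. Take the largest $J$ with $\rho_J\le r$. The restriction $\mathcal H_r\to\mathcal H_{\rho_J}$ has norm at most one, and $J+1\ge q\ln(r/\rho)$. ∎

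The test vectors are the images of $\xi_1,\dots,\xi_n$ under

$$L_1=\mathcal R_0\Gamma,\qquad L_2=\mathcal R_0\chi\mathcal R_0\Gamma .$$

These maps are locally close to maps of bounded rank. Below, $\xi$ is a standard Gaussian vector, so that $\mathbb E\|L\xi\|^2$ is a squared Hilbert–Schmidt norm.

**Lemma 4.** *Let $0<\gamma\le1/4$. There is $k\le C\gamma^{-d}$, independent of $H$ and $z$, such that for $\nu=1,2$ some map $L_\nu':\mathbb R^{\mathcal D}\to Y_0$ of rank at most $k$ satisfies*

$$\big(\mathbb E\|(L_\nu-L_\nu')\xi\|_{1,2H}^2\big)^{1/2}\le C_\gamma H^{2+2\nu+d/2-15\gamma}.$$

*Proof.* Put $q=\lceil8/\gamma\rceil$. We first show how an approximation passes through one solve. Let $qh\le\rho\le r/2$. Suppose that $L$ maps into $L^2(\Omega)$ with $\mathbb E\|L\xi\|^2\le C$, and that $\mathbb E\|(L-L')\xi\|_{B_r}^2\le\delta^2$. We claim that some $L''$ of rank at most $\operatorname{rank}L'+k_q$ satisfies

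$$\big(\mathbb E\|(\mathcal R_0L-L'')\xi\|_{1,\rho}^2\big)^{1/2}\le C\big(r^2\delta+(2\rho/r)^q\big). \tag{8}$$

Let $\mathcal R^r$ be the Galerkin solution operator of $Y(r)$, and write

$$\mathcal R_0L=\mathcal R^rL'+\mathcal R^r(L-L')+(\mathcal R_0-\mathcal R^r)L .$$

The first term has rank at most $\operatorname{rank}L'$. The Friedrichs inequality on $B_r$ gives $\|\mathcal R^rf\|_{1,\rho}\le Cr^2\|f\|_{B_r}$, which bounds the second.

The function $(\mathcal R_0-\mathcal R^r)f$ restricts to an element of $\mathcal H_r$ of norm at most $C\|f\|$. By Lemma 3, the restriction $\mathcal H_r\to\mathcal H_{2\rho}$ is within $e(2\rho/r)^q$ of a map of rank less than $k_q$. By (7), $\|v\|_{1,\rho}\le C\|v\|_{B_{2\rho}}$ on $\mathcal H_{2\rho}$. Extending the low-rank part linearly to functions in $Y_0$ proves (8).

Now take $r_0=qH$, $r_1=2r_0H^{-\gamma}$ and $r_2=2r_1H^{-\gamma}=4qH^{1-2\gamma}$. Then $(2r_0/r_1)^q=(2r_1/r_2)^q\le H^8$.

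In the sum defining $\Gamma\xi$, consider the terms with $s_Q\ge2r_2$. Their sum is constant on each piece of a fixed partition of $B_{r_2}\cap\Omega$ into at most $2^d$ pieces. The other terms have total pointwise variance at most $Cr_2^4$. Thus $\Gamma$ has an approximation of rank at most $2^d$ on $B_{r_2}$, with $\delta\le Cr_2^{2+d/2}$.

Apply (8) to $L=\Gamma$ with $(\rho,r)=(r_1,r_2)$. This approximates $L_1$ in $\|\cdot\|_{1,r_1}$ with error $C_\gamma H^{(4+d/2)(1-2\gamma)}$. Apply it again to $L=\chi L_1$ with $(\rho,r)=(r_0,r_1)$. This approximates $L_2$ in $\|\cdot\|_{1,r_0}$ with error $C_\gamma H^{(6+d/2)(1-2\gamma)}$. The ranks are at most $k=2^d+2k_q$. Finally, $2H\le r_0\le r_1$ and $6+d/2\le15/2$. ∎

For $L:\mathbb R^{\mathcal D}\to Y_0$, define the vector $L^*\mu$ by $L^*\mu\cdot\xi=\mu(L\xi)$, and denote its Euclidean norm by $|L^*\mu|$.

**Lemma 5.** *Suppose that $\mathbb E\|(L-L')\xi\|_{1,2H}^2\le\delta^2$ and $\operatorname{rank}L'\le k$. Let $n=k+s$ with an integer $s\ge2$. There is a random variable $\tau$ with $\mathbb E\tau^s\le C_{k,s}\delta^s$ such that, almost surely, $|L^*\mu|\le\tau$ for every $\mu$ with $\|\mu\|_*\le1$ and $\mu(L\xi_1)=\dots=\mu(L\xi_n)=0$.*

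*Proof.* Let $P$ be the orthogonal projection onto $(\ker L')^\perp$, and let $k'\le k$ be its rank. The map $N=L(I-P)=(L-L')(I-P)$ has Hilbert–Schmidt norm at most $\delta$. Hence $b=L^*\mu$ satisfies $|(I-P)b|\le\delta$, and we are done if $k'=0$.

Otherwise, the identities $Pb\cdot P\xi_i=-\mu(N\xi_i)$ give

$$|b|\le\tau:=\delta+\sigma^{-1}\Big(\sum_{i=1}^n\|N\xi_i\|_{1,2H}^2\Big)^{1/2}.$$

Here $\sigma$ is the smallest singular value of the $k'\times n$ standard Gaussian matrix whose columns represent the $P\xi_i$.

The two factors in the last term are independent. In the singular basis of $N$, Minkowski's inequality bounds the $s$th moment of the second factor by $C_{k,s}\delta^s$. For the first, $\sigma^{-2}\le\sum_{i\le k'}D_i^{-2}$, where $D_i$ is the distance of row $i$ from the span of the other rows. Each $D_i^2$ is chi-squared with $n-k'+1>s$ degrees of freedom. Therefore $\mathbb E\sigma^{-s}\le C_{k,s}$. ∎

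The next lemma converts information about the random sources into a weighted $L^2$ bound. Observe that $(\Gamma^*w)_Q=s_Q^2\int_Qw$.

**Lemma 6.** *There is $R\ge4$, depending only on $d,\kappa_0,\kappa_1$ and the mesh regularity, such that the weight $\varrho_z(x)=\max(RH,|x-z|_\infty)$ has the following property. Let $t\in\{d,d+4\}$, and let $w\in Y_0$ satisfy $a(w,v)=\mu(v)+(F,v)$ for all $v\in Y_0$. Then*

$$\int\varrho_z^tw^2\le C\Big(H^{t-d-4}|\Gamma^*w|^2+H^{t+4}\|\mu\|_*^2+\int\varrho_z^{t+4}F^2\Big).$$

*Proof.* Write $\varrho=\varrho_z$, and put

$$X=\int\varrho^tw^2,\qquad Z=\int\varrho^{t+2}|\nabla w|^2,\qquad\Phi=\int\varrho^{t+4}F^2 .$$

We apply (6) with $\omega=\varrho^{t/2+1}$. On each element $\varrho$ varies by at most a factor two. The sum in (6) is therefore at most $CX$, and (5) gives $|(F,I_h(\omega^2w))|\le C(\Phi X)^{1/2}$.

On $B_{2H}$ we have $I_h(\omega^2w)=(RH)^{t+2}w$, and $(RH)^t\|w\|_{1,2H}^2\le X+Z$. Hence

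$$|\mu(I_h(\omega^2w))|\le\|\mu\|_*(RH)^{t/2+2}(X+Z)^{1/2}.$$

Young's inequality yields

$$Z\le C_1\big(X+(RH)^{t+4}\|\mu\|_*^2+\Phi\big), \tag{9}$$

with $C_1$ independent of $R$.

Consider the maximal cubes $Q\in\mathcal D$ with $Rs_Q\le\inf_Q\varrho$. All cubes of side $H$ satisfy this inequality, so the maximal ones partition $[0,1)^d$ and have $s_Q\ge H$. They also satisfy $\sup_Q\varrho\le4Rs_Q$. For the unit cube this is immediate, and otherwise it holds because the parent of $Q$ violates the inequality.

We multiply the Poincaré inequality

$$\|w\|_Q^2\le s_Q^{-d}\Big(\int_Qw\Big)^2+s_Q^2\|\nabla w\|_Q^2$$

by $(4Rs_Q)^t$ and sum over the maximal cubes. Since $s_Q^{t-d}\le H^{t-d-4}s_Q^4$, the result is

$$X\le(4R)^tH^{t-d-4}|\Gamma^*w|^2+4^tR^{-2}Z .$$

Insert (9), and choose $R\ge4$ with $4^{d+4}R^{-2}C_1\le1/2$. ∎

### 4.3 The convergence estimate

The approximation errors for states and for adjoint states are

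$$\eta_j=\sup_{\|f\|=1}\ \inf_{v\in Y_j}\|\mathcal R_0f-v\|_a,\qquad\zeta_j=\sup_{\|f\|=1}\ \inf_{v\in Y_j}\|\mathcal R_0\chi\mathcal R_0f-v\|_a .$$

**Proposition 1.** *For $0<\gamma\le1/4$ there is $n\le C\gamma^{-d}$ such that the spaces (1) satisfy, almost surely,*

$$\eta_j\le C_\gamma\Lambda\,h_j^{1-17\gamma},\qquad\zeta_j\le C_\gamma\Lambda\,h_j^{3-17\gamma},\qquad1\le j\le m+1,$$

*where $\Lambda\ge1$ is a random variable with $\mathbb E\Lambda^4\le C_\gamma$.*

*Proof.* Take $k$ from Lemma 4, $s=\lceil4/\gamma\rceil$ and $n=k+s$. Lemmas 4 and 5 provide a variable $\tau_{\nu,H,z}$ for every $\nu\in\{1,2\}$, every level $H$ and every $z\in\mathcal Z_H$. Let $\Lambda$ be the maximum of $1$ and of all the ratios

$$\tau_{\nu,H,z}\big/H^{2+2\nu+d/2-16\gamma}.$$

Each ratio has $s$th moment at most $C_\gamma H^{\gamma s}\le C_\gamma H^{d+1}$. There are at most $2^dH^{-d}$ points $z$, and the levels $H$ are dyadic. Summing gives $\mathbb E\Lambda^s\le C_\gamma$, and hence $\mathbb E\Lambda^4\le C_\gamma$.

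Fix $H=h_j$ and $z$. Let $\mu$ vanish on $S$ and satisfy $\|\mu\|_*\le1$. Define $w\in Y_0$ by $a(w,\cdot)=\mu$, and put $\tilde w=\mathcal R_0(\chi w)$. By symmetry,

$$\mu(\mathcal R_0f)=(f,w),\qquad\mu(\mathcal R_0\chi\mathcal R_0f)=(f,\tilde w). \tag{10}$$

In particular $L_1^*\mu=\Gamma^*w$ and $L_2^*\mu=\Gamma^*\tilde w$, so

$$|\Gamma^*w|\le\Lambda H^{4+d/2-16\gamma},\qquad|\Gamma^*\tilde w|\le\Lambda H^{6+d/2-16\gamma}.$$

Apply Lemma 6 to $w$, with $t=d+4$ and $F=0$. Then apply it to $\tilde w$, with $t=d$, the zero functional and $F=\chi w$. We obtain

$$\int\varrho_z^{d+4}w^2\le C\Lambda^2H^{d+8-32\gamma},\qquad\int\varrho_z^d\tilde w^2\le C\Lambda^2H^{d+8-32\gamma}.$$

Since $\varrho_z\ge H$, the first bound also gives $\int\varrho_z^dw^2\le C\Lambda^2H^{d+4-32\gamma}$.

Let $u_1=\mathcal R_0f$ and $u_2=\mathcal R_0\chi\mathcal R_0f$. By duality, the distance from $u_\nu$ to $S$ in the seminorm $\|\cdot\|_{1,2H}$ is the supremum of $\mu(u_\nu)$ over the functionals just considered. By (10) and the Cauchy–Schwarz inequality, some $v_z\in S$ satisfies

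$$\|u_\nu-v_z\|_{1,2H}^2\le C\Lambda^2H^{d+4\nu-32\gamma}\int\varrho_z^{-d}f^2 .$$

On $\Omega$ we have

$$\sum_{z\in\mathcal Z_H}\varrho_z^{-d}\le CH^{-d}(1+|\ln H|)\le C_\gamma H^{-d-2\gamma}.$$

Let $\phi_z$ be the multilinear hat functions of the grid $\mathcal Z_H$, and put $v=\sum_zI_h(\phi_zv_z)$. On each cube of side $H$, the function $\phi_z$ is a combination of the monomials $x^\alpha$, $\alpha\in\{0,1\}^d$. Thus $v\in Y_j$. Moreover, $u_\nu-v=\sum_zI_h(\phi_z(u_\nu-v_z))$, and the term with index $z$ vanishes outside the cube $B_{2H}$ centered at $z$. Bounded overlap and (5) give

$$\|u_\nu-v\|_a^2\le CH^{-2}\sum_z\|u_\nu-v_z\|_{1,2H}^2\le C_\gamma\Lambda^2H^{4\nu-2-34\gamma}\|f\|^2 ,$$

where each seminorm is centered at its own $z$. ∎

**Theorem 2.** *Let $0<\epsilon<1$, and assume the setting of Section 2. There are a number $n\le C\epsilon^{-d}$ and a random variable $\mathfrak C$ with $\mathbb E\,\mathfrak C\le C_\epsilon$ such that the following holds almost surely for the hierarchy (1), simultaneously for all $\beta>0$, all control spaces $U_0$ and all $2\le\ell\le m+2$.*

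*(a) If $\ell=2$, then*

$$d_\sigma(\mathcal W_0,\mathcal G_0^{-1})\le\ln\big(1+\mathfrak C\,h_1^{4-\epsilon}/\beta\big).$$

*(b) If $\mathfrak C\,h_{\ell-1}^{4-\epsilon}<\beta$, then $\mathcal W_0$ is positive definite. If $\mathfrak C\,h_{\ell-1}^{4-\epsilon}\le\beta/64$, then*

$$d_\sigma(\mathcal W_0,\mathcal G_0^{-1})\le\frac73\,\mathfrak C\,\frac{h_1^{4-\epsilon}}{\beta}.$$

*For $0<\vartheta<1$, we have $\mathfrak C\le C_\epsilon/\vartheta$ with probability at least $1-\vartheta$. The constants $C$ and $C_\epsilon$ depend only on $d$, $\kappa_0$, $\kappa_1$, the mesh regularity and, for the latter, $\epsilon$.*

*Proof.* Use Proposition 1 with $\gamma=\epsilon/68$. For $j\ge1$ put $\Delta=\mathcal R_0-\mathcal R_j$. Galerkin orthogonality gives

$$(\Delta f,g)=a(\Delta f,\Delta g),\qquad\|\Delta f\|_a\le\eta_j\|f\|,\qquad\|\Delta\chi\mathcal R_0f\|_a\le\zeta_j\|f\| .$$

Hence $\|\Delta\|\le\eta_j^2$ and $\|\Delta\chi\mathcal R_0\|\le\eta_j\zeta_j$. The identity

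$$\mathcal R_0\chi\mathcal R_0-\mathcal R_j\chi\mathcal R_j=\Delta\chi\mathcal R_0+\mathcal R_0\chi\Delta-\Delta\chi\Delta$$

now yields

$$\|\mathcal R_0\chi\mathcal R_0-\mathcal R_j\chi\mathcal R_j\|\le2\eta_j\zeta_j+\eta_j^4\le C_\epsilon\Lambda^4h_j^{4-\epsilon}. \tag{11}$$

Let $\mathfrak C=2C_\epsilon\Lambda^4$, with the constant from (11).

For $0\le j\le\ell-2$, $u\in U_j$ and $v\in Y_{j+1}$, we have $(u-\Pi_ju,v)=(u-\Pi_ju,\Pi_Uv)=0$, because $\Pi_Uv\in U_{j+1}$. Therefore $\mathcal R_{j+1}\Pi_ju=\mathcal R_{j+1}u$. By (3), (11) and Lemma 1,

$$\beta\theta_j\le\|\mathcal R_j\chi\mathcal R_j-\mathcal R_{j+1}\chi\mathcal R_{j+1}\|\le\mathfrak C\,h_{j+1}^{4-\epsilon}.$$

For $\ell=2$ we have $\mathcal W_0=\mathcal V_0^{-1}$, so this proves (a). Part (b) follows from Theorem 1 with $\mathfrak f=2^{\epsilon-4}\ge1/16$ and $\theta=\mathfrak Ch_{\ell-1}^{4-\epsilon}/\beta$. The probability bound is Markov's inequality. ∎

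The exponent in Theorem 2 is optimal up to $\epsilon$.

**Proposition 2.** *Let $\chi\equiv1$ and $Y_0\subset U_0$. Consider any hierarchy for which $M=\dim U_1<\dim Y_0$ and $\mathcal W_0$ is positive definite. Then*

$$a_0\ge c\,(M+1)^{-2/d},\qquad d_\sigma(\mathcal W_0,\mathcal G_0^{-1})\ge\ln\big(1+c^2(M+1)^{-4/d}/\beta\big),$$

*where $c>0$ depends only on $\Omega$, $\kappa_1$ and the mesh regularity.*

*Proof.* Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $a$ on $Y_0$. The span of the first $M+1$ eigenfunctions contains a unit vector $u\perp U_1$, and $\|\mathcal K_0u\|\ge1/\lambda_{M+1}$. Since $\Pi_0u=0$, we have

$$a_0\ge\lambda_{M+1}^{-1},\qquad(\mathcal W_0^{-1}u,u)=\beta,\qquad(\mathcal G_0u,u)\ge\beta+\lambda_{M+1}^{-2}.$$

It remains to show that $\lambda_i\le C_\Omega\,i^{2/d}$. Divide a fixed cube in $\Omega$ into $\lceil i^{1/d}\rceil^d$ equal cubes of side $\delta$. If $\delta\ge8h$, each of them supports an interpolated cutoff function with Rayleigh quotient at most $C\delta^{-2}$, and the min-max principle gives $\lambda_i\le C\delta^{-2}$. Otherwise the inverse inequality gives $\lambda_i\le Ch^{-2}\le C\delta^{-2}$. ∎

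We close this section with three remarks.

First, for $M=O(h_1^{-d})$ Proposition 2 gives $a_0\gtrsim h_1^2$. Thus an estimate linear in $a_0$ cannot exceed second order, whatever the coarse spaces. The same proposition bounds the spectral distance from below by $\ln(1+c'h_1^4/\beta)$. Theorem 2(a) matches this for every $\beta$, up to $\epsilon$ and the constants.

Second, in the notation of (2), the decay factor is now $\mathfrak f=2^{\epsilon-4}$, which is arbitrarily close to $1/16$. Geometric multigrid has $\mathfrak f=1/4$ in [1], and needs full elliptic regularity to reach it.

Third, with $a_j\approx h_j^2$, condition (2) requires $h_{\ell-1}^2\lesssim\beta$. Theorem 2 requires only $h_{\ell-1}^{4-\epsilon}\lesssim\beta$. For small $\beta$, the admissible dimension of the coarsest problem falls from $O(\beta^{-d/2})$ to $O(\beta^{-d/(4-\epsilon)})$.

## 5 Implementation

The setup consists of $2n$ fine-level solves, followed by local orthogonalizations and Galerkin products. The coarse state spaces can be reused for all $\beta$, $y_d$ and $U_0$.

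In each $Y_Q$ choose a basis whose nodal vectors are orthonormal. The state prolongators are then block diagonal, and the coarse state mass matrices are no worse conditioned than the fine one. Since $h\le h_j$, only neighboring cubes interact. The stiffness and state mass matrices on level $j$ therefore have a block $3^d$-point stencil, with blocks of order at most $2^{d+1}n$. If $Y_0\subset U_0$, the coarse control mass matrices coincide with the coarse state mass matrices. For other control spaces, their sparsity depends on $\Pi_U$.

The coarse stiffness matrices together have $O(n^2h_1^{-d})$ nonzero entries, and the first prolongator has $O(n\dim Y_0)$. By fixing a large ratio $h_1/h$, the coarse stiffness matrices can be made an arbitrarily small fraction of the fine one. Theorem 2 then gives spectral distance $O(h^{4-\epsilon}/\beta)$, under its condition on the coarsest level.

An application of $\mathcal W_0$ solves no PDE on level $0$. It applies $\mathcal G_j$ exactly $2^{j-1}$ times for $1\le j\le\ell-2$, and solves the coarsest problem $2^{\ell-2}$ times. Since $d\ge2$, the sizes of these problems, counted with multiplicity, sum to $O(nh_1^{-d})$.

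As in the theory of [1], all solves are taken to be exact. We have bounded their number and size, but have not analyzed iterative solvers for the coarse systems. The value of $n$ obtained from the proof is large, and we report no numerical experiments.

## 6 Conclusions

For every measurable coefficient between two positive bounds, a fixed number of random states and adjoint states generates a hierarchy on which the preconditioner of [1] has order $4-\epsilon$ with high probability. The coarsest level must satisfy $h_{\ell-1}^{4-\epsilon}\lesssim\beta$. For distributed control with full observation, four is the highest possible order.

Theorem 2 concerns the hierarchy (1), and only Theorem 1 applies to the coarsening of a standard AMG package. We have not removed the loss $\epsilon$ or the dependence of $n$ on the contrast $\kappa_1/\kappa_0$.
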